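# Optimal Out-Sample Certificates for Big Data Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the out-sample performance of a regularized linear investment policy can be certified from the $n$ observations used to fit it. With $p$ independent standardized features and confidence $1-\delta$, the optimal accuracy is of order $\sqrt{(n+p)\log(1/\delta)}/n$. The original guarantee for this model has order $p\sqrt{\log(1/\delta)/n}$, and no deterministic generalization bound can do better than $p/n$. Our certificate is two-sided, needs only slightly more than two moments, and carries no extra logarithm. For general features the rate depends on the operator and Frobenius norms of a moment matrix, and we prove a matching lower bound for every such matrix.

## 1 Introduction

Portfolio selection in the tradition of Markowitz [13] starts from a model of the returns. The manuscript *Big Data Portfolio Optimization* [2] instead fits a linear policy by maximizing a regularized in-sample utility. Its main theorem certifies the policy by subtracting a deterministic penalty from the in-sample performance. With $p$ features that penalty has order $p/\sqrt n$. For the same model, Bazier-Matte and Delage [4] report that such guarantees are lost when $p$ is comparable to $n$.

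We keep the policy and compute the penalty from the data. Call the *slack* of a guarantee the amount by which it understates the true out-sample utility. For independent standardized features, a fixed regularization level and $\ell=\log(4/\delta)$, the worst-case slacks compare as follows.

| Guarantee | Order of the slack | Vanishes when |
|---|---|---|
| Bound of [2] | $p\sqrt{\ell/n}$ | $p=o(\sqrt n)$ |
| Any deterministic penalty | at least $p/n$ | at best $p=o(n)$ |
| This paper (optimal) | $\sqrt{(n+p)\ell}/n$ | $p=o(n^2)$ |

A portfolio manager can therefore fit on all the data and still certify the result at the rate $1/\sqrt n$ when $p$ is of order $n$. Holding out half of the data would certify a different policy.

The proof in [2] uses the stability theory of Bousquet and Elisseeff [5], later sharpened in [10, 6]. Nguyen-Cung and Nguyen [15] reduced the stability term to $\beta\log(1/\delta)$, which is optimal [8]. Here the uniform stability $\beta$ has order $p/n$, so these bounds fall under the second row of the table.

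The closest work concerns cross-validation. Its variance is controlled by mean-square stability [11, 3], and mean-square bounds for leave-one-out in the proportional regime appear in [16, 17]. For isotropic features, variance arguments of this kind give our dependence on $n$ and $p$, but with a factor $\delta^{-1/2}$. Exponential bounds such as [1] require control of high moments. To our knowledge, three things are new here: the exact factor $\sqrt{\log(1/\delta)}$ under heavy tails, a rate free of the norm of the features, and the matching lower bound.

We borrow dyadic telescoping from [10, 6], truncation from robust mean estimation [7], and conditioning and coupling from Marton [14]. The comparison of edges and diagonals in Lemma 3 goes back to Enflo [9].

## 2 Model and Main Results

### 2.1 Assumptions and definitions

We write $|h|$ for the Euclidean norm and $|h|_\Sigma^2=h^T\Sigma h$. The operator and Frobenius norms of $\Sigma$ are $\|\Sigma\|$ and $\|\Sigma\|_F$, and $\|\cdot\|_s$ is the $L^s$ norm.

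The market produces a return $R$ and features $X\in\mathbb R^p$. Let $P$ be the law of $Z=RX$, and let $Z_1,\dots,Z_n$ be an i.i.d. sample. The utility $u:\mathbb R\to\mathbb R$ is concave, strictly increasing and $\gamma$-Lipschitz, with $u(0)=0$. It need not be smooth. As in [2],

$$\Psi(q)=\int u(q^Tz)\,dP(z),\qquad \hat\Psi(q)=\frac1n\sum_{i=1}^n u(q^TZ_i),\qquad \hat q=\arg\max_q\{\hat\Psi(q)-\lambda|q|^2\}.$$

The certainty equivalents are $\mathrm{CE}=u^{-1}\circ\Psi$ and $\hat{\mathrm{CE}}=u^{-1}\circ\hat\Psi$.

**Assumption.** For a known $\nu\in(2,4]$, a known nonzero matrix $\Sigma\succeq0$ and a known $B$,

$$\|h^TZ\|_\nu\le|h|_\Sigma\ \text{ for all }h,\qquad \big\||Z|_\Sigma\big\|_\nu\le B. \tag{1}$$

The first condition implies the second with $B=\|\Sigma\|_F$, by Minkowski's inequality in an eigenbasis of $\Sigma$. The hypotheses $|R|\le\bar r$ and $|X|\le\xi$ of [2] imply (1) with $\Sigma=(\bar r\xi)^2I$ and $B=(\bar r\xi)^2$.

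Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $\nu$. Fix $\delta\in(0,1)$ and set

$$\ell=\log(4/\delta),\qquad \varepsilon=\frac{\gamma^2}{\lambda}\left(\frac{\|\Sigma\|}{\sqrt n}+\frac Bn\right)\sqrt\ell .$$

### 2.2 Out-sample complexity

**Theorem 1.** *There are statistics $\tilde\Psi$ and $W$, constructed below, such that every market satisfying (1) has*

$$\mathbf P\{|\Psi(\hat q)-\tilde\Psi|\le W\}\ge1-\delta\qquad\text{and}\qquad \|W\|_2\le C\varepsilon .$$

*On this event, with $u'$ any supergradient of $u$,*

$$\mathrm{CE}(\hat q)\ \ge\ \hat{\mathrm{CE}}(\hat q)-\frac{\Omega}{u'(\hat{\mathrm{CE}}(\hat q))},\qquad \Omega=\hat\Psi(\hat q)-\tilde\Psi+W,$$

*and $\Omega$ exceeds the realized gap $\hat\Psi(\hat q)-\Psi(\hat q)$ by at most $2W$.*

Thus no valid penalty can be smaller than $\Omega$ by more than $2W$. The factor $1/u'(\hat{\mathrm{CE}})$ is the slope of $u^{-1}$ at $\hat\Psi$, as in the proof given in [2].

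**Units.** Let $\sigma^2=\|\Sigma\|$ and $a=\gamma\sigma^2/(2\lambda n)$. Replace $Z,\Sigma,B,q,u(s)$ by $Z/\sigma$, $\Sigma/\sigma^2$, $B/\sigma^2$, $\sigma q/a$, $u(as)/(\gamma a)$. In the construction and the proofs we may then assume

$$\gamma=\|\Sigma\|=2\lambda n=1,\qquad \varepsilon=2\Gamma\sqrt\ell,\qquad\text{where }\Gamma=\sqrt n+B .$$

**The estimator.** For a finite family $A$ of vectors, let

$$q(A)=\arg\max_q\Big\{\sum_{z\in A}u(q^Tz)-\tfrac12|q|^2\Big\}.$$

We call $z\mapsto u(q(A)^Tz)$ the *function fitted on $A$*. Let $F_m$ be fitted on $Z_1,\dots,Z_{n-m}$. Then $\Psi(\hat q)=PF_0$, where $Pg=\int g\,dP$.

Fix $K\ge\Gamma$ and a power of two $t\ge\ell$, and put $\tau=K/\sqrt t$. Let $\mathcal M$ be the set of powers of two in $[t,n/4]$, with largest element $m_*$. Put $d_m=F_m-F_{2m}$ for $m<m_*$ and $d_{m_*}=F_{m_*}$, so that $\sum_{m\in\mathcal M}d_m=F_t$. With $[x]_b$ denoting $x$ clipped to $[-b,b]$, define

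$$\tilde\Psi_{K,t}=\text{the average, over all orderings of the sample, of }\sum_{m\in\mathcal M}[d_m(Z_n)]_{\tau m}.$$

If $\mathcal M$ is empty, $\tilde\Psi_{K,t}=0$.

**The scale.** For families $A=(z_i)$ and $A'=(z'_j)$, with all coefficients ranging over $[-1,1]$, let

$$\omega(A)=\max_\alpha\Big|\sum_i\alpha_iz_i\Big|,\qquad \chi(A)^2=\max_{\alpha,\beta}\sum_{i\ne j}\alpha_i\beta_jz_i^Tz_j,\qquad \zeta(A,A')=\max_{\alpha,\beta}\sum_{i,j}\alpha_i\beta_jz_i^Tz'_j .$$

Write $A+A'$ for concatenation and $TA$ for the family $(Tz_i)$. All three quantities increase with the families, and $\omega$ is subadditive. For $D\subset A$,

$$\omega(D)\le\Big(\sum_{z\in D}|z|^2\Big)^{1/2}+\chi(A),\qquad \chi(A+A')^2\le\chi(A)^2+\chi(A')^2+2\zeta(A,A'). \tag{2}$$

For an index set $I$, let $\Pi_I$ be the orthogonal projection onto $\mathrm{span}\{Z_j:j\notin I\}$, and let $T_I=(\Sigma+\Pi_I)^{1/2}$. Let $\mathcal D$ consist of $n$ and the powers of two in $[\ell,n]$. Define the symmetric statistic $\hat\Gamma$ by

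$$\hat\Gamma^\nu=\frac1n\sum_i|T_{\{i\}}Z_i|^\nu+\sum_{k\in\mathcal D}\binom nk^{-1}\sum_{|I|=k}\left(\frac{\chi(Z_I)+\chi(T_IZ_I)}{\sqrt k\,(k/n)^{1/8}}\right)^{\nu}.$$

Claim 2 in the Appendix shows that $\|\hat\Gamma\|_\nu\lesssim\Gamma$.

Let $K_j=2^j\Gamma$, and let $t_j$ be the least power of two with $t_j\ge\ell+j$. For the least $j\ge0$ with $\hat\Gamma\le K_j$, set

$$\tilde\Psi=\tilde\Psi_{K_j,t_j},\qquad W=C_1K_j\sqrt{t_j},$$

where $C_1$ is the constant of Lemma 5.

The proof conditions on a possible failure event and bounds the bias of the estimator under the conditioned law. Each scale $m$ could contribute $K\sqrt t$, so treating the scales separately would lose a logarithm. Lemmas 1 and 2 control the effect of changing a block of observations. Lemma 3 shows that second differences are square-summable over the scales. Lemmas 4 and 5 reduce the bias to those second differences.

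**Lemma 1.** *Let $\Pi$ project orthogonally onto the span of a family $A_0$, and let $T=(\Sigma+\Pi)^{1/2}$. For families $D\subset A$,*

$$|q(A_0+A)-q(A_0)|_\Sigma\le2\omega(TA),$$

$$|q(A_0+A)-q(A_0+(A\setminus D))|_\Sigma\le2\sqrt{\omega(TA)\,\omega(TD)}+\chi(A).$$

*Proof.* Each maximizer has the form $q=\sum_z\alpha_zz$, where $\alpha_z\in[0,1]$ is a supergradient of $u$ at $q^Tz$. Write the difference of the two policies in the second inequality as $h=x+w+y$, collecting the terms from $D$, $A\setminus D$ and $A_0$ respectively. All coefficients lie in $[-1,1]$.

Supergradients are nonincreasing, so $(\alpha_z-\alpha'_z)h^Tz\le0$ for every point $z$ common to both fits. Hence $y^Th\le0$ and $w^Th\le0$. The first inequality gives $|y|\le|\Pi(x+w)|\le\omega(TA)$. Together they give

$$|w+y|^2\le-w^Tx-y^T\Pi x\le\chi(A)^2+\omega(TA)\,\omega(TD).$$

Now use $|h|_\Sigma\le\omega(TD)+|w+y|$. When $D=A$ we have $w=0$, which gives the first bound. ∎

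In Lemmas 2–5, $K$ and $t$ are fixed and the sample has law $Q=P^n(\,\cdot\mid E)$. Here $E\subset\{\hat\Gamma\le K\}$ is a permutation-invariant event with $P^n(E)\ge e^{-t}$. Thus $Q$ is exchangeable and $\mathrm{KL}(Q\,\|\,P^n)\le t$.

Let $Z'\sim P^n$ be independent of the sample. For a random function $g$, write $\|g\|_s=(\mathbf E\,P|g|^s)^{1/s}$. By (1), for $s\le\nu$, two fitted functions whose policies differ by $h$ are within $\||h|_\Sigma\|_s$ in this norm. Put

$$\theta=\frac12-\frac1\nu,\qquad \eta_m=(t/m)^{\theta/4}+(m/n)^{1/16},$$

so that $\sum_{m\in\mathcal M}\eta_m\lesssim1$.

Let $G_k$ be fitted on the sample with its last $k$ points replaced by those of $Z'$. At scale $m\in\mathcal M$, split the last $4m$ indices into four blocks of size $m$, numbered from the end. For $J\subset\{1,2,3,4\}$, let $G^J$ be fitted with the blocks in $J$ replaced. Thus $G^\emptyset=G_0$, $G^{1}=G_m$, $G^{12}=G_{2m}$ and $G^{1234}=G_{4m}$.

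**Lemma 2.** *We have $\|F_k\|_\nu\lesssim K\sqrt n$ for all $k$. If $m\in\mathcal M$ and $I$ is the set of the last $4m$ indices, then:*

*(a) Any two functions, each fitted on $Z_{I^c}$ plus a subfamily of $Z_I+Z'_I$, are within $CK\sqrt m$ in $\|\cdot\|_\nu$.*

*(b) One can construct $Y_I\sim P^{4m}$, independent of $(Z_{I^c},Z')$, so that the functions $\tilde G^J$ obtained by using $Y_I$ in place of $Z_I$ satisfy $\|G^J-\tilde G^J\|_2\lesssim K\sqrt m\,\eta_m$ for all $J$.*

*Proof.* Consider any $I$ with $|I|=k\in\mathcal D$, and put $T=T_I$. Let $V$ be either $Z_I$ or a family with law $P^k$ independent of $Z_{I^c}$. Then

$$\big\||TV_i|\big\|_\nu\le K,\qquad \|\chi(V)+\chi(TV)\|_\nu\lesssim K\sqrt k\,(k/n)^{1/8}. \tag{3}$$

For $Z_I$, this follows from $\hat\Gamma\le K$, exchangeability, and $\Pi_I\preceq\Pi_{\{i\}}$ for $i\in I$. For an independent family it follows from Claim 2.

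By (2) and (3), $\|\omega(TV)\|_\nu\lesssim K\sqrt k$. The first bound of Lemma 1 now gives (a). With $I$ the full index set and $q(\emptyset)=0$, it also gives the first assertion.

Marton's inequality [14] states that any law $Q'$ on $k$ coordinates can be coupled with $P^k$ so that the expected number of differing coordinates is at most $\sqrt{k\,\mathrm{KL}(Q'\|P^k)/2}$. Apply it to $Z_I$ conditionally on $Z_{I^c}$, independently of $Z'$. By the chain rule and Jensen's inequality, $D=\{i\in I:Z_i\ne Y_i\}$ satisfies $\mathbf E|D|\le\sqrt{2mt}$.

Let $V$ be $Z_I$ or $Y_I$. Hölder's inequality gives

$$\mathbf E\sum_{i\in D}|TV_i|^2\le(\mathbf E|D|)^{2\theta}(4m)^{2/\nu}K^2 .$$

Hence, by (2) and (3),

$$\|\omega(TV_D)\|_2\lesssim K\sqrt m\,\big((t/m)^{\theta/2}+(m/n)^{1/8}\big).$$

Claim 1 and $K\ge\sqrt n$ give $\mathbf E\,\zeta(V,Z'_I)\lesssim Km^{3/2}\le K^2m\sqrt{m/n}$. So (2) also yields $\|\chi(V+Z'_I)\|_2\lesssim K\sqrt m\,(m/n)^{1/8}$.

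The samples defining $G^J$ and $\tilde G^J$ coincide once the points of $Z_D$ and $Y_D$ are deleted from them. Apply the second bound of Lemma 1 to each deletion, with $A_0=Z_{I^c}$. The Cauchy–Schwarz inequality then gives (b). ∎

A *second difference at scale $m$* is a function $G^J-G^{J\cup\{i\}}-G^{J\cup\{j\}}+G^{J\cup\{i,j\}}$ with distinct $i,j\notin J$. Let $s_m\sqrt m$ be the largest $\|\cdot\|_2$ norm of such a function.

**Lemma 3.** $\sum_{m\in\mathcal M}s_m^2\lesssim K^2$.

*Proof.* In any Hilbert space,

$$\|a-b-c+d\|^2=\|a-b\|^2+\|a-c\|^2+\|b-d\|^2+\|c-d\|^2-\|a-d\|^2-\|b-c\|^2 .$$

The joint law of $(Z_{I^c},Y_I,Z'_I)$ is unchanged by permuting the four blocks or by swapping $Y$ and $Z'$ on a block. Therefore $\|\tilde G^J-\tilde G^{J'}\|_2$ depends only on $|J\triangle J'|$. Every second difference of $\tilde G$ thus has squared norm

$$4\|\tilde G^\emptyset-\tilde G^1\|_2^2-2\|\tilde G^\emptyset-\tilde G^{12}\|_2^2 .$$

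By Lemma 2, all these norms are $O(K\sqrt m)$, and passing from $\tilde G$ to $G$ changes their squares by $O(K^2m\eta_m)$. With $e_m=\|G_0-G_m\|_2^2/m$, we obtain

$$s_m^2\le4(e_m-e_{2m})+CK^2\eta_m .$$

The sum over $m\in\mathcal M$ telescopes, and $e_t\lesssim K^2$. ∎

Let $\rho_m$ be the conditional density, with respect to $P$, of $Z_n$ given $Z_1,\dots,Z_{n-m}$. It is symmetric in the conditioning variables. Define

$$\bar\rho_m=\min(\rho_m,2),\qquad \kappa_m=\mathbf E\,P(\rho_m\log\rho_m),\qquad \Lambda_m(g)=\mathbf E\,P\big((\bar\rho_m-1)g\big).$$

Put $b_m=K\sqrt t\,(t/m)^\theta$, so that $\sum_{m\in\mathcal M}b_m\lesssim K\sqrt t$.

**Lemma 4.** *We have $m\kappa_m\le t$ and $\sum_{m\in\mathcal M}m\kappa_m\le2t$. Let $m\in\mathcal M$, and let $g$ be determined by $Z_1,\dots,Z_{n-m}$ and $Z'$, with $\|g\|_\nu\lesssim K\sqrt m$. Then:*

*(a) $|\Lambda_m(g)|\lesssim\sqrt{\kappa_m}\,\|g\|_2\lesssim K\sqrt t$.*

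*(b) $\big|\mathbf E\big([g(Z_n)]_{\tau m}-Pg\big)-\Lambda_m(g)\big|\lesssim\tau m\kappa_m+b_m$.*

*(c) If $g$ is determined by $Z_1,\dots,Z_{n-2m}$ and $Z'$, then $|\Lambda_m(g)-\Lambda_{2m}(g)|\lesssim b_m$.*

*Proof.* Exchangeability and the chain rule give $\sum_{k=1}^n\kappa_k=\mathrm{KL}(Q\|P^n)\le t$. By Jensen's inequality, $\kappa_k$ is nonincreasing in $k$. Hence $m\kappa_m\le t$ and $m\kappa_m\le2\sum_{m/2<k\le m}\kappa_k$, which proves the first assertions.

For $x\ge0$,

$$(\min(x,2)-1)^2+(x-2)_+\lesssim(\sqrt x-1)^2\le x\log x-x+1 .$$

Therefore

$$\|\bar\rho_m-1\|_2^2+\|\rho_m-\bar\rho_m\|_1\lesssim\kappa_m. \tag{4}$$

Part (a) follows by the Cauchy–Schwarz inequality.

The difference in (b) equals

$$\mathbf E\,P\Big((\rho_m-\bar\rho_m)[g]_{\tau m}+\bar\rho_m([g]_{\tau m}-g)\Big).$$

By (4), its absolute value is at most $C\tau m\kappa_m+2\|g\|_\nu^\nu/(\tau m)^{\nu-1}$. The last term is $O(K\sqrt t\,(t/m)^{\nu\theta})=O(b_m)$.

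The difference in (c) equals $\mathbf E\,P(\phi g)$, where $\phi=\mathbf E[\bar\rho_m\mid Z_1,\dots,Z_{n-2m}]-\bar\rho_{2m}$. Without the bars this expression would vanish, so (4) gives $\|\phi\|_1\lesssim\kappa_m$. Also $|\phi|\le2$. Hölder's inequality bounds the difference by $C\kappa_m^{1-1/\nu}\|g\|_\nu\lesssim b_m$. ∎

**Lemma 5.** $\big|\mathbf E_Q[\tilde\Psi_{K,t}-\Psi(\hat q)]\big|\le C_1K\sqrt t$.

*Proof.* If $\mathcal M$ is empty, then $t>n/4$, and the claim follows from $\|F_0\|_\nu\lesssim K\sqrt n$.

Otherwise $m_*>n/8$. Lemma 2 gives $\|d_m\|_\nu\lesssim K\sqrt m$ for all $m\in\mathcal M$, and $\|F_0-F_t\|_\nu\lesssim K\sqrt t$. By exchangeability, the average over orderings can be dropped under $\mathbf E_Q$. Apply Lemma 4(b) to every $d_m$, and Lemma 4(a) to $d_{m_*}$. With sums running over $\mathcal M$,

$$\mathbf E_Q[\tilde\Psi_{K,t}-\Psi(\hat q)]=\sum_{m<m_*}\Lambda_m(F_m-F_{2m})+O(K\sqrt t).$$

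Put $H_m=F_m-G_m$ and $a_m=\Lambda_m(G_m-G_{2m})$. By Lemmas 2(a) and 4(c),

$$\Lambda_m(F_m-F_{2m})=a_m+\Lambda_m(H_m)-\Lambda_{2m}(H_{2m})+O(b_m).$$

The $H$ terms telescope, and the two end terms are $O(K\sqrt t)$ by Lemma 4(a). It remains to bound $\sum_{m<m_*}a_m$.

Permuting the first $n-m$ indices in both samples preserves their joint law and $\bar\rho_m$. Hence

$$2a_m=\Lambda_m\big((G^1-G^{13})+(G^1-G^{14})\big).$$

By Lemma 4(c),

$$a_{2m}=\Lambda_m\big((G^{12}-G^{123})+(G^{123}-G^{1234})\big)+O(b_m).$$

The first brackets in these two displays differ by one second difference. The second brackets differ by a sum of two. Lemma 4(a) therefore gives

$$|2a_m-a_{2m}|\lesssim s_m\sqrt{m\kappa_m}+b_m .$$

Finally,

$$\sum_{m<m_*}a_m=a_{m_*}-a_t+\sum_{m<m_*}(2a_m-a_{2m}).$$

The first two terms are $O(K\sqrt t)$. By the Cauchy–Schwarz inequality and Lemmas 3 and 4, so is the last sum. ∎

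*Proof of Theorem 1.* We return to the law $P^n$. For either sign, the event

$$E=\{\hat\Gamma\le K,\ \pm(\tilde\Psi_{K,t}-\Psi(\hat q))>C_1K\sqrt t\}$$

is permutation-invariant. If $P^n(E)\ge e^{-t}$, conditioning on $E$ contradicts Lemma 5. A union bound over both signs and all pairs $(K_j,t_j)$ gives a failure probability of at most $2\sum_{j\ge0}e^{-\ell-j}\le\delta$.

The selected index satisfies $2^j\le\max(1,2\hat\Gamma/\Gamma)$. Since $\nu>2$,

$$W^2\lesssim\Gamma^2\ell\,4^j(1+j)\lesssim\Gamma^2\ell\,\big(1+(\hat\Gamma/\Gamma)^\nu\big). \tag{5}$$

Claim 2 now gives $\|W\|_2\lesssim\varepsilon$.

On the event of the theorem, $0\le\Omega-(\hat\Psi(\hat q)-\Psi(\hat q))\le2W$. The bound on the certainty equivalent follows from the concavity inequality $u(\mathrm{CE})\le u(\hat{\mathrm{CE}})+u'(\hat{\mathrm{CE}})(\mathrm{CE}-\hat{\mathrm{CE}})$. ∎

### 2.3 Big data phenomenon

We return to the original units and first explain why the penalty must depend on the data. Take $u(s)=s$, $R=1$, and features that are independent random signs. With $\bar Z$ the sample mean, the gap is $|\bar Z|^2/(2\lambda)$, which has order $p/(\lambda n)$ with constant probability. If instead $R=0$, the gap is zero. For small $\delta$, a deterministic penalty valid in the first market therefore has slack at least $cp/(\lambda n)$ in the second.

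Now suppose that $|R|\le\bar r$. There are three cases of interest.

If we know only that $|X|\le\xi$, take $\Sigma=(\bar r\xi)^2I$ and $B=(\bar r\xi)^2$. Claim 3 gives $W\lesssim(\gamma\bar r\xi)^2\sqrt{\ell/n}/\lambda$ almost surely. The width then never exceeds the order of the penalty in [2].

If also $\mathbf E XX^T\preceq I$ and $\xi^2=O(p)$, then $\|h^TX\|_\nu\le\xi^{1-2/\nu}|h|$. We obtain the rate $p^{1-2/\nu}\sqrt{(n+p)\ell}/n$, in which the exponent $1-2/\nu$ can be made arbitrarily small.

For independent features that extra factor disappears.

**Theorem 2.** *Let $|R|\le\bar r$, with arbitrary dependence between $R$ and $X$. Let the features be independent and centered, with $\mathbf EX_k^4\le a^4$. Then Theorem 1 holds with*

$$\|W\|_2\le C\,\frac{(\gamma\bar ra)^2}{\lambda}\cdot\frac{\sqrt{(n+p)\log(4/\delta)}}{n}.$$

*If moreover each feature is Gaussian or bounded by $a$, and $\delta\ge e^{-n}$, then $W$ itself obeys this bound with probability at least $1-\delta$.*

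*Proof.* Expanding the fourth power gives $\mathbf E(h^TX)^4\le3a^4|h|^4$. So (1) holds with $\nu=4$, $\Sigma=C\bar r^2a^2I$ and $B=\|\Sigma\|_F$. For Gaussian or bounded features, $\|h^TX\|_s\lesssim a\sqrt s\,|h|$ for all $s\ge4$, and Claim 3 applies. ∎

### 2.4 Optimality

The rate $\varepsilon$ cannot be improved for any $\Sigma$, even by a one-sided certificate.

**Theorem 3.** *There is an absolute $c>0$ with the following property. Let $u(s)=\gamma\min(s,s/2)$, $B=\|\Sigma\|_F$ and $e^{-n}\le\delta\le c$. Suppose that a statistic $L$ satisfies $\mathbf P\{L\le\Psi(\hat q)\}\ge1-\delta$ in every market obeying (1) with $\nu=4$. Then in one such market, with $Z$ bounded,*

$$\mathbf P\{\Psi(\hat q)-L\ge c\,\varepsilon\}\ge1/4 .$$

*Proof.* Use the units of Section 2.2. Given a law $P_1$ satisfying (1), let $P_\pi$ draw from $P_1$ with probability $\pi$ and return $0$ otherwise. It also satisfies (1), and its utility is $\Psi_\pi=\pi\Psi_1$. The market of the theorem will be $P_{1/2}$.

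Put $\eta=\frac18\sqrt{\log(1/\delta)/n}$ and $\pi=\frac12\pm\eta$. Then

$$\mathrm{KL}(P_{1/2}^n\|P_\pi^n)\le4n\eta^2=\tfrac1{16}\log(1/\delta).$$

The event $E=\{L>\Psi_\pi(\hat q)\}$ has $P^n_\pi(E)\le\delta$. By the data processing inequality, $P^n_{1/2}(E)\log(1/\delta)\le\mathrm{KL}(P_{1/2}^n\|P_\pi^n)+\log2$. Thus, for $\delta\le2^{-16}$, with probability at least $7/8$ under $P_{1/2}^n$,

$$\Psi_{1/2}(\hat q)-L\ge\mp\eta\,\Psi_1(\hat q). \tag{6}$$

Let $N$ count the nonzero observations, so that $\mathbf P\{N\ge n/2\}\ge1/2$. Let $(\mu_k,v_k)$ be the eigenpairs of $\Sigma$, with $\mu_1=1$, and let $C_0$ be a large absolute constant.

If $B\le C_0\sqrt n$, let $P_1$ be the point mass at $v_1$. Then $\hat q=Nv_1/2$, so $\Psi_1(\hat q)=N/4\gtrsim\sqrt n\,\Gamma$ with probability at least $1/2$. Apply (6) with $\pi=\frac12-\eta$.

If $B>C_0\sqrt n$, let $P_1$ be the law of $\frac12\sum_k\epsilon_k\sqrt{\mu_k}\,v_k$, with independent random signs $\epsilon_k$. Since $u(s)=\frac34s-\frac14|s|$, Khintchine's inequality gives $-\Psi_1(q)\gtrsim|q|_\Sigma$. Moreover $\hat q=\sum_i\alpha_iZ_i$ with $\alpha_i\in[\frac12,1]$, so

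$$|\hat q|_\Sigma^2\ge NB^2/16-\chi\big(\Sigma^{1/2}(Z_1,\dots,Z_n)\big)^2 .$$

By Claim 2 with $\Pi=0$, the subtracted term has mean $O(\Gamma n^{3/2})=O(nB^2/C_0)$. For large $C_0$, it is at most $nB^2/64$ with probability at least $7/8$. Hence $-\Psi_1(\hat q)\gtrsim\sqrt n\,\Gamma$ with probability at least $3/8$. Apply (6) with $\pi=\frac12+\eta$. ∎

For $\gamma=2$ this utility has the normalization $u'(0^+)=1$ used in [2]. For $\Sigma=I$, the second market has independent standardized features. At fixed $\lambda$, the condition $p=o(n^2)$ is therefore necessary as well as sufficient for the slack to vanish.

## 3 Conclusion

The policy of [2] can be certified from its own training sample at the minimax rate

$$\frac{\gamma^2}{\lambda}\left(\frac{\|\Sigma\|}{\sqrt n}+\frac{\|\Sigma\|_F}{n}\right)\sqrt{\log(1/\delta)} .$$

The result assumes i.i.d. data and a known moment bound, and it does not cover the endpoint $\nu=2$. We have not optimized the constants, and we make no claim about the cost of computing the certificate.

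## 4 Appendix

We use the units of Section 2.2, and the sample has law $P^n$.

**Claim 1.** *Let $A$ be a fixed family and $Y$ a family of independent draws from $P$, each of size at most $k$. Then $\|\zeta(A,Y)\|_\nu\lesssim k\,\omega(\Sigma^{1/2}A)$.*

*Proof.* We have $\zeta(A,Y)=\max_{h\in H}\sum_j|h^TY_j|$, where $H=\{\sum_{z\in A}\alpha_zz:|\alpha_z|\le1\}$. For each $h\in H$, the sum has mean at most $k\,\omega(\Sigma^{1/2}A)$. With independent random signs $\epsilon_j$, symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12] give

$$\Big\|\max_{h\in H}\Big|\sum_j\big(|h^TY_j|-\mathbf E|h^TY_j|\big)\Big|\Big\|_\nu\le4\Big\|\max_{h\in H}\Big|\sum_j\epsilon_jh^TY_j\Big|\Big\|_\nu\le4\sum_{z\in A}\Big\|\sum_j\epsilon_jz^TY_j\Big\|_\nu .$$

By the inequalities of Khintchine and Minkowski, the right side is at most

$$C\sqrt k\sum_{z\in A}|z|_\Sigma\le Ck\Big(\sum_{z\in A}|z|_\Sigma^2\Big)^{1/2}.$$

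Choosing the $\alpha_z$ to be random signs shows that $\sum_{z\in A}|z|_\Sigma^2\le\omega(\Sigma^{1/2}A)^2$. ∎

**Claim 2.** *Let $\Pi$ be a fixed orthogonal projection of rank at most $n$, let $T=(\Sigma+\Pi)^{1/2}$, and let $Y\sim P^k$ with $k\le n$. Then*

$$\big\||TY_1|\big\|_\nu\le\Gamma,\qquad \|\chi(Y)+\chi(TY)\|_\nu^2\lesssim\Gamma k^{3/2}\le\Gamma^2k\sqrt{k/n}.$$

*Consequently, $\|\hat\Gamma\|_\nu\lesssim\Gamma$.*

*Proof.* Minkowski's inequality in an orthonormal basis of the range of $\Pi$ gives $\||\Pi Y_1|\|_\nu\le\sqrt n$. This proves the first bound.

Let $U$ be a uniformly random subset of $\{1,\dots,k\}$. Each pair $i\ne j$ has $i\in U$ and $j\notin U$ with probability $1/4$, so

$$\chi(Y)^2\le4\,\mathbf E_U\zeta(Y_U,Y_{U^c}),\qquad \chi(TY)^2\le4\,\mathbf E_U\zeta(T^2Y_U,Y_{U^c}).$$

Put $w=\|\omega(TY)\|_\nu$, which is finite. Apply Claim 1 conditionally on $U$ and $Y_U$. Since $\Sigma\preceq T^2\preceq2I$, this gives $\|\chi(Y)+\chi(TY)\|_\nu^2\lesssim kw$. By (2), $w\le\Gamma\sqrt k+C\sqrt{kw}$. Hence $w\lesssim\Gamma\sqrt k+k\lesssim\Gamma\sqrt k$, which proves the second bound.

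Finally, apply both bounds conditionally on $Z_{I^c}$ to each term in the definition of $\hat\Gamma$:

$$\mathbf E\,\hat\Gamma^\nu\lesssim\Gamma^\nu\Big(1+\sum_{k\in\mathcal D}(k/n)^{\nu/8}\Big)\lesssim\Gamma^\nu .\qquad∎$$

**Claim 3.** *(a) If $|Z|\le1$, then $W\lesssim\varepsilon$ almost surely.*

*(b) Let $\nu=4$, $B=\|\Sigma\|_F$ and $\delta\ge e^{-n}$. If $\|h^TZ\|_s\le\sqrt s\,|h|_\Sigma$ for all $h$ and all $s\ge4$, then $W\lesssim\varepsilon$ with probability at least $1-\delta$.*

*Proof.* By (5), it suffices to show that $\hat\Gamma\lesssim\Gamma$. In case (a), $|T_IZ_i|\le\sqrt2$ and $\chi(Z_I)+\chi(T_IZ_I)\le3|I|$, so $\hat\Gamma\lesssim\sqrt n$.

In case (b), take $s=\max(4,\ell)$, so that $s\lesssim k$ for every $k\in\mathcal D$. The variable $\zeta(A,Y)$ is a maximum of at most $4^k$ sums of independent terms. Each sum has mean at most $k\,\omega(\Sigma^{1/2}A)$, and after centering has sub-Gaussian norm $O(\sqrt k\,\omega(\Sigma^{1/2}A))$. Thus Claim 1 holds in $L^s$, with an absolute constant.

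Let $g$ be an independent standard Gaussian vector. By Fubini's theorem and Gaussian concentration,

$$\big\||TY_1|\big\|_s\lesssim s^{-1/2}\|g^TTY_1\|_s\le\big\||Tg|_\Sigma\big\|_s\lesssim\sqrt{\|\Sigma\|_F^2+n}+\sqrt s\lesssim\Gamma .$$

The proof of Claim 2 therefore applies in $L^s$, and Minkowski's inequality gives $\|\hat\Gamma\|_s\lesssim\Gamma$. By Markov's inequality, $\hat\Gamma\le e\|\hat\Gamma\|_s$ with probability at least $1-e^{-s}\ge1-\delta$. ∎
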